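# A short proof of the stability theorem for a learning rule with generalized Hebbian synapses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Botelho and Jamison's description of the equilibria and the attracting points of the averaged Oja–Adams learning rule. For nonzero equilibria and a positive semidefinite correlation matrix, the stability argument applies to every symmetric error matrix and also gives the basins of attraction.

## 1. Introduction

A linear neuron returns a weighted sum of its inputs, and it learns by changing the weights. Under Hebb's rule a weight grows with the product of the signals at the two ends of its synapse (cf. [5]). Oja added a cubic term that limits this growth and steers the weights to a principal component of the input (cf. [7,8]). In the variant proposed by Adams, part of each update leaks to neighboring synapses. The averaged rule depends on an error matrix $T$, which describes the leak, and on the correlation matrix $C$ of the input.

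Botelho and Jamison, in [1], determined which weights this rule can select. For $T$ positive semidefinite and $M=\sqrt T C\sqrt T$, their main result has two parts.

(A) If $C$ is symmetric, then the equilibria, written as $\omega=\sqrt T y$, come from the null vectors and the unit eigenvectors of $M$ [1, Theorems 4.1, 4.2 and Proposition 4.1].

(B) If $C$ is positive semidefinite and $T$ is nonsingular, then $y$ is attracting exactly when it is a unit eigenvector for the largest eigenvalue of $M$ and that eigenvalue is simple [1, Proposition 4.2].

Their proof uses eigenspace decompositions and a case analysis of the Jacobian. Rădulescu, Cox and Adams shortened the local analysis by working with $TC$ and the inner product defined by a positive definite $C$ (cf. [9,10]). The half-space shape of the basins is also stated in [9]. For Oja's equation, global convergence follows from ratios of coordinates in an eigenbasis (cf. [4,8]) or from explicit solutions (cf. [12,13]). Explicit solutions have also been used in infinite dimensions (cf. [2,3]) and for nonsymmetric matrices (cf. [11]).

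In this paper we normalize the weight vector by its component along the equilibrium being tested. The rule then becomes a linear equation on a hyperplane, followed by a scalar linear equation that cannot obstruct convergence. Necessity and sufficiency in (B) are read off together. The ingredients are classical: the ratio idea of [8], the $C$-orthogonality of [10], and Bernoulli's substitution. Our contribution is the short proof obtained by combining them. No result of [1] is assumed.

Section 2 fixes notation. Section 3 illustrates the substitution on a particular case and is not needed later. Section 4 proves (A) as Theorem 4.1 and (B) as Corollary 4.1. Section 5 compares the proof with earlier ones.

## 2. Background and notation

Throughout, $T$ and $C$ are real symmetric $n\times n$ matrices with $n\ge2$, and *positive* means positive semidefinite. In the model, $T$ is tridiagonal, with $1-E$ on the diagonal and $E/2$ next to it, where $E$ is the error rate. This matrix has rank at least $n-1$: either $E=0$ and $T=I$, or a null vector is determined by its first component. Only Theorem 4.1(2) uses this property.

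We write $A=TC$ and $q(\omega)=\omega\cdot C\omega$. The averaged rule is

$$\omega'=A\omega-q(\omega)\omega, \tag{1}$$

and its equilibria are the solutions of

$$A\omega=q(\omega)\omega. \tag{2}$$

**Definition 2.1.** The *basin* of an equilibrium $p$ is the set of initial points whose solutions tend to $p$ as $t\to\infty$. As in [1], $p$ is *attracting* if its basin contains a neighborhood of $p$. A real eigenvalue $\lambda$ of a matrix is *dominant* if it is algebraically simple and all other eigenvalues have real part less than $\lambda$.

Besides uniqueness of solutions, we need one standard fact about differential equations (cf. [6]).

(L) For a linear operator $B$ on a finite-dimensional real space, $e^{tB}h\to0$ for every $h$ if and only if all eigenvalues of $B$ have negative real part.

For (B) the operator is symmetric, so (L) is immediate from the spectral theorem.

## 3. A particular case: Independent inputs

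Under this name, [1] treats the matrix $C=\xi\xi^{\mathrm t}$, where $\xi$ is a nonzero column vector. Put $\lambda=\xi\cdot T\xi$ and $V=\xi\cdot\omega$. Equation (1) gives

$$\omega'=V(T\xi-V\omega),\qquad V'=(\lambda-V^2)V.$$

**Proposition 3.1.** *Let $C=\xi\xi^{\mathrm t}$. If $\lambda\le0$, the equilibrium set is $\operatorname{Ker}C$. If $\lambda>0$, there are exactly two further equilibria $\pm p$, where $p=T\xi/\sqrt\lambda$, and their basins are the half-spaces $\pm V>0$.*

**Proof.** A point is an equilibrium exactly when $V=0$, or $V^2=\lambda>0$ and $\omega=T\xi/V$. Let $\lambda>0$. The sign of $V$ is constant along solutions. For $V>0$, put $a=V/\sqrt\lambda$, $z=\omega/a$ and $u=a^{-2}$. Then

$$z'=\lambda(p-z),\qquad u'=2\lambda(1-u),$$

so $\omega=z/\sqrt u\to p$. The case $V<0$ follows because (1) is odd in $\omega$. $\square$

## 4. General case

We first find the equilibria and then study their stability.

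### 4.1. T is positive

**Lemma 4.1.** *For a real square matrix $N$, the solutions of $Ny=(y\cdot Ny)y$ are the null vectors and the unit eigenvectors of $N$.*

**Proof.** The equation says that, for some real $\mu$, we have $Ny=\mu y$ and $\mu=\mu\|y\|^2$. $\square$

Let $T$ be positive, let $M=\sqrt TC\sqrt T$, and let $\Sigma$ be the set of unit eigenvectors of $M$. The vector $\omega=\sqrt Ty$ solves (2) if and only if

$$\sqrt T\bigl(My-(y\cdot My)y\bigr)=0. \tag{3}$$

We denote the solution sets of (2) and (3) by $S_\omega$ and $S_y$.

**Theorem 4.1.** *Let $T$ be positive and $C$ symmetric.*

(1) *$S_y=\operatorname{Ker}M\cup(\operatorname{Ker}T+\Sigma)$.*

(2) *If $T$ is nonsingular, then $S_\omega=\sqrt TS_y$. If $T$ has rank $n-1$, then $S_\omega=\operatorname{Ker}C\cup\sqrt TS_y$.*

**Proof.** (1) Adding to $y$ an element of $\operatorname{Ker}T=\operatorname{Ker}\sqrt T\subseteq\operatorname{Ker}M$ changes neither Eq. (3) nor membership in the stated set. So we may assume $y\in\operatorname{Im}\sqrt T$. This subspace also contains $My$, and $\sqrt T$ is injective on it. We cancel $\sqrt T$ in (3) and apply Lemma 4.1.

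(2) The solutions lying in $\operatorname{Im}\sqrt T=\operatorname{Im}T$ form the set $\sqrt TS_y$, and clearly $\operatorname{Ker}C\subseteq S_\omega$. Suppose that $T$ has rank $n-1$ and that $\omega\notin\operatorname{Im}T$ is a solution. Then $TC\omega=q(\omega)\omega$ forces $q(\omega)=0$ and $TC\omega=0$. Thus $C\omega$ is orthogonal to $\omega$ and to $\operatorname{Im}T$. These span $\mathbb R^n$, so $C\omega=0$. $\square$

### 4.2. T is not positive

Here it is best to read (2) directly as an eigenvector equation, as in [9,10]. This requires no assumption on the sign or rank of $T$.

**Proposition 4.1.** *The solutions of Eq. (2) are the vectors $v\in\operatorname{Ker}A$ with $q(v)=0$, and the vectors*

$$\pm\sqrt{\lambda/q(v)}\;v,\qquad\text{where } Av=\lambda v \text{ and } \lambda q(v)>0.$$

**Proof.** The first family consists of the solutions with $q(\omega)=0$. Any other solution is an eigenvector with a nonzero real eigenvalue. If $v$ is such an eigenvector, with eigenvalue $\lambda$, and $c\ne0$, then $cv$ solves (2) exactly when $c^2q(v)=\lambda$. $\square$

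**Remark 4.1.** In [1], the square root is written $\sqrt T=R+iJ$, with $R,J$ positive and $RJ=0$. System (6) of that paper is the equation of Lemma 4.1 for $y=(y_1,y_2)$ and $N=\operatorname{diag}(RCR,-JCJ)$. Its solutions are therefore the pairs in $\operatorname{Ker}(RCR)\times\operatorname{Ker}(JCJ)$ and the pairs satisfying

$$RCRy_1=\mu y_1,\qquad JCJy_2=-\mu y_2,\qquad \|y_1\|^2+\|y_2\|^2=1$$

for some $\mu\neq0$. This proves [1, Theorem 4.4], whose last three cases are $y_2=0$, $y_1=0$, and neither.

Because of a sign error, that system is not equivalent to (2) under $\omega=Ry_1-Jy_2$, contrary to [1, Theorem 4.3]. Take $n=2$, $E=1$, $C=I$, $y_1=0$ and $y_2=(1,-1)/\sqrt2$. The system holds, but $A\omega-q(\omega)\omega=-\omega\ne0$. Proposition 4.1 gives the correct equilibria.

### 4.3. Stability study

**Theorem 4.2.** *Let $T$ be symmetric and $C$ positive. A nonzero equilibrium $p$ of Eq. (1) is attracting if and only if $\lambda=q(p)$ is a dominant eigenvalue of $TC$ and $\lambda>0$. Its basin is then the half-space $p\cdot C\omega>0$.*

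**Proof.** We have $Ap=\lambda p$ and $\lambda\ge0$. If $\lambda=0$, every multiple of $p$ is an equilibrium, so $p$ is not attracting. Assume $\lambda>0$ and define

$$a(\omega)=\frac{p\cdot C\omega}{\lambda}.$$

Then $a(p)=1$ and, by the symmetry of $T$ and $C$,

$$a(A\omega)=\frac{Ap\cdot C\omega}{\lambda}=\lambda a(\omega).$$

Hence $H=\operatorname{Ker}a$ is an $A$-invariant complement of $\mathbb Rp$. Along a solution, $a'=(\lambda-q(\omega))a$, so $a$ keeps its sign and only solutions with $a>0$ can tend to $p$.

On the half-space $a>0$ we use the coordinates

$$z=\omega/a\in p+H,\qquad u=a^{-2}>0,$$

with inverse $\omega=z/\sqrt u$. Since $u\,q(\omega)=q(z)$, Eq. (1) becomes

$$z'=(A-\lambda I)z,\qquad u'=-2\lambda u+2q(z). \tag{4}$$

Therefore

$$z(t)-p=e^{t(A-\lambda I)}\bigl(z(0)-p\bigr),\qquad u(t)=e^{-2\lambda t}u(0)+2\int_0^te^{-2\lambda s}q\bigl(z(t-s)\bigr)\,ds. \tag{5}$$

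As $q\ge0$, the function $u$ stays positive, so $\omega(t)$ exists for all $t\ge0$. If $z\to p$, dominated convergence gives $u\to q(p)/\lambda=1$, and so $\omega\to p$. Conversely, $\omega\to p$ gives $z=\omega/a(\omega)\to p$. Thus

$$\omega(t)\to p\iff e^{t(A-\lambda I)}\bigl(z(0)-p\bigr)\to0. \tag{6}$$

By (6) and linearity, $p$ is attracting if and only if $e^{t(A-\lambda I)}h\to0$ for all $h\in H$, and then it attracts the whole half-space. By (L), this means that all eigenvalues of $A|_H$ have real part less than $\lambda$. These are the eigenvalues of $A$ with one copy of $\lambda$ removed, so the condition says that $\lambda$ is dominant. $\square$

If $T$ is positive and nonsingular, the substitution $\omega=\sqrt Ty$ turns (1) into

$$y'=My-(y\cdot My)y. \tag{7}$$

This is the equation for which [1] states (B).

**Corollary 4.1.** *Let $T$ and $C$ be positive and $T$ nonsingular. A point $y_0$ is an attracting equilibrium of Eq. (7) if and only if the largest eigenvalue of $M$ is simple and $y_0$ is a corresponding unit eigenvector. Its basin is then the half-space $y_0\cdot y>0$.*

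**Proof.** The matrix $M$ is positive, since $y\cdot My=q(\sqrt Ty)$. The origin is not attracting, because in the unit ball

$$(\|y\|^2)'=2(y\cdot My)(1-\|y\|^2)\ge0.$$

For $y_0\neq0$, apply Lemma 4.1 and Theorem 4.2, with $(I,M)$ in place of $(T,C)$. A simple largest eigenvalue of $M$ is automatically greater than zero, since $n\ge2$. $\square$

**Remark 4.2.** (1) The phrase "largest simple eigenvalue" in [1, Proposition 4.2] has the meaning given in Corollary 4.1, as the proof there shows. The corollary also holds for $n=1$, with the same proof, provided $C\neq0$.

(2) Under the hypotheses of Corollary 4.1, the argument also covers the invariant spheres of [1, Remark 4.4]. Let $F$ be the eigenspace of $M$ for an eigenvalue $\lambda>0$.

If $\lambda$ is the largest eigenvalue and $y(0)\notin F^\perp$, let $p$ be the normalized projection of $y(0)$ onto $F$. Then $z(0)-p\in F^\perp$, and (6) gives $y(t)\to p$.

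If instead $v$ is an eigenvector with eigenvalue $\mu>\lambda$, take any unit $p\in F$ and $\varepsilon>0$. By (5), the solution starting at $p+\varepsilon v$ is a positive multiple of $p+\varepsilon e^{(\mu-\lambda)t}v$, and its direction tends to that of $v\in F^\perp$.

Hence the unit sphere of $F$ attracts a neighborhood of itself exactly when $\lambda$ is the largest eigenvalue.

## 5. Conclusions

The main result of [1] rests on two calculations: the identity $\mu=\mu\|y\|^2$ for the equilibria, and system (4) for their stability. The second removes the following steps from the earlier proofs.

*Linearization* [1,9,10]. These proofs compute the Jacobian, find its spectrum, and invoke theorems relating a nonlinear system to its linear part. A multiple eigenvalue needs a further argument, since the Jacobian is then singular. (The block used for this case in [1] has eigenvalues $-2\beta_1$ and $0$, and does not have the eigenvalue $1$ claimed there.) System (4) is exact, so no linearization theorem is needed and multiple eigenvalues are not a separate case.

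*Ratios of coordinates* [4,8]. This method starts from an eigenbasis with a simple largest eigenvalue, shows that the ratios decay, and then studies the asymptotics of a nonlinear scalar equation. In (4) the scalar equation is linear. Moreover, $p$ is any equilibrium with $q(p)>0$, so the same calculation gives necessity.

*Explicit solutions* [12,13]. This is the closest approach, and (5) is a normalized form of the known solution. The saving here is smaller. The usual formula is a quotient of two exponentially growing expressions. One expands both in an eigenbasis, finds the leading terms for each initial condition, and then decides which limits attract a neighborhood. Normalizing at $p$ replaces these steps by the single equivalence (6).

Finally, Theorem 4.2 allows singular and indefinite error matrices, which the general stability analysis of [1] does not treat. Suppose that $T$ is symmetric, $C$ is positive, and $TC$ has a dominant eigenvalue $\lambda>0$ with eigenvector $v$. Then $Cv\ne0$, so $q(v)>0$. Every solution of the averaged rule that starts off the hyperplane $v\cdot C\omega=0$ converges to $\pm\sqrt{\lambda/q(v)}\,v$, with the sign of $v\cdot C\omega(0)$.
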